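\documentclass[10pt,fleqn]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\rs}{\setminus}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\MC}{\operatorname{mc}}
\newcommand{\sep}[2]{\langle #1,#2\rangle}

\title{Optimal cuts in a small subspace: A randomized polynomial kernel for maxcut with small weights on graphs drawn with $k$ crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
{\small \textbf{Abstract:} We prove that maxcut on graphs drawn with $k$ crossings has a randomized polynomial kernel, provided that the drawing is given and the weights are polynomially bounded integers of either sign. The kernel is a weighted graph with $O(k^2\log k)$ vertices. The reason is that, once ties are broken, the optimal cuts for all choices at the crossings lie in one subspace of dimension $O(k^2)$, which can be computed without enumerating the choices. For arbitrary real weights, the same fact shows that a plane graph with $k$ terminals on one face has a maxcut-equivalent graph with $O(k^2\log k)$ vertices; this is an existence result. In contrast, unless $\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}$, unweighted maxcut has no polynomial kernel in the number of edge contractions or edge deletions needed to reach a planar graph, or in the genus.

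\textbf{Keywords:} maxcut, crossing number, kernelization, Eulerian-spanning set, Pfaffian.}

\section{Introduction}\label{s1}
In the maxcut problem we split the vertices of an edge-weighted graph into two sides so as to maximize the weight of the edges between them. The problem is NP-hard even with unit weights \cite{GJS}, but Hadlock \cite{Had} solved it in polynomial time on planar graphs. Graphs drawn with $k$ crossings can be handled in time $O(2^k(n+k)^{3/2}\log(n+k))$ \cite{CDJ,KKMT}. Fang, Shao and Wu \cite{FSW1} explained this bound through the cycle space. They replace the faces of a plane graph by a \emph{Eulerian-spanning set}, and enumerate the states of the edges that appear in three or more of its elements. Each of the resulting subproblems is a matching problem. Their method also covers $k$-contraction apex graphs, which become planar after at most $k$ edge contractions.

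All these algorithms solve exponentially many subproblems, each as large as the input. We ask whether the large planar part can be removed once, in polynomial time, leaving an instance whose size is polynomial in $k$. Such a reduction is called a \emph{polynomial kernel}.

Our starting point is that the optimal solutions of the subproblems are far from linearly independent. Each subproblem has a generating polynomial, and all of these are rational functions of $O(k^2)$ of them. By the chain rule, their gradients lie in a space of dimension $O(k^2)$. In a suitable limit the gradient of a generating polynomial becomes the indicator vector of an optimal solution. We can compute the limit of the space directly, and the search for a maximum cut then involves only $O(k^2)$ coordinates.

\paragraph{\bf Our contribution.} We consider four measures of distance from planarity: crossings, contracted edges, deleted edges, and orientable genus. Unweighted maxcut is fixed-parameter tractable in each of them \cite{CDJ,KKMT,FSW1,GLV}. We show that the first admits a randomized polynomial kernel, and that under the standard complexity assumption the other three do not. Let $\MC(G,w)$ denote the maximum weight of a cut of $G$.

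\begin{theorem}\label{main}
Suppose $G=(V,E)$ is given together with a drawing in the plane that has at most $k$ crossings, $k\geq2$. Suppose $w:E\to\{-W,\dots,W\}$ is an integer weight function, $\theta\in\Z$ and $0<\varepsilon<1$. A randomized algorithm, running in time polynomial in the input size, $W$ and $1/\varepsilon$, computes a graph $G'$ with $O(k^2\log k)$ vertices, together with integer weights $w'$ and an integer $\theta'$ of $k^{O(1)}$ bits, such that:\par
(1) $\MC(G',w')\geq\theta'$ always implies $\MC(G,w)\geq\theta$.\par
(2) With probability at least $1-\varepsilon$, the converse holds too, and every maximum cut of $G'$ can be converted to a maximum cut of $G$ within the same time bound.
\end{theorem}

The size of the output does not depend on $|V|$, $W$ or $\varepsilon$. Since unweighted maxcut is NP-complete, the output can be reduced further to an unweighted instance of size $k^{O(1)}$. So unweighted maxcut has a randomized polynomial kernel in the number of crossings of a given drawing. The theorem extends to every fixed surface (Theorem \ref{surface}). For non-negative weights written in binary it gives a $(1-\varepsilon)$-approximate kernel of the same size (Corollary \ref{approx}).

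\begin{theorem}\label{lower}
Suppose $\mathrm{NP}\not\subseteq\mathrm{coNP}/\mathrm{poly}$. Consider the decision version of unweighted maxcut, where the input includes one of the following:\par
(a) $k$ edges whose contraction gives a planar graph;\par
(b) $k$ edges whose deletion gives a planar graph;\par
(c) an embedding in an orientable surface of genus $k$.\par
\noindent In each case, no polynomial-time algorithm reduces the problem to instances of size $k^{O(1)}$ of any fixed language, even if it is randomized and may err with probability $1/3$.
\end{theorem}

The bound on the weights in Theorem \ref{main} is needed only to compute the subspace. Its existence holds for all weights, with the following consequence.

\begin{theorem}\label{mimic}
Suppose $G$ is a plane graph with arbitrary real weights, and $k\geq2$ of its vertices, called terminals, lie on one face. Then there exists a graph $G'$ with real weights and $O(k^2\log k)$ vertices, including the terminals, with the following property. For every bipartition of the terminals, the maximum weight of a cut extending it is the same in $G$ and in $G'$. The graph $G'$ need not be planar.
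\end{theorem}

\paragraph{\bf Related work.} The first algorithm parameterized by crossings was given for 1-planar drawings \cite{DKM}. The approach of \cite{FSW1} was extended to real weights and to general binary systems in \cite{FSW2}. Polynomial kernels for maxcut are known for parameters that measure the value of the cut \cite{CJM,EKMR}. We know of no earlier polynomial kernel in the number of crossings.

The closest techniques are the matroid compression of Kratsch and Wahlstr\"om \cite{KW}, and the compressions of the Tutte matrix by Wahlstr\"om \cite{Wah} and by Assadi, Khanna, Li and Tannen \cite{AKLT}. They store a small matrix over a finite field, which records the existence of linkages, cycles or matchings. Even unweighted maxcut needs the \emph{cost} of a matching. If costs are recorded as exponents of a variable, the degrees of the entries grow with the size of the graph, and the matrix is no longer small. We start from the same kind of matrix, but store a limit of its derivatives.

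The principle that algebraic dependence bounds the dimension of a min-plus image goes back to Bieri and Groves \cite{BG}. Brouwer, Draisma and Frenk \cite{BDF} used it to get a quadratic bound for min-plus products of metrics. Section \ref{s3} is an effective version of this principle. For minimum cuts with non-negative weights, $O(k^2)$ vertices suffice when the terminals lie on one face \cite{GHP}, while general planar instances need exponential size \cite{KPZ}. Theorem \ref{mimic} allows weights of both signs.

\paragraph{\bf Organization of this paper.} Section \ref{s2} shows the linear dependence in its smallest case. Section \ref{s3} defines limit subspaces and shows how to compute them. Section \ref{s4} obtains such a subspace from a Eulerian-spanning set, and Section \ref{s5} turns it into a small graph. Sections \ref{s6} and \ref{s7} prove Theorems \ref{main} and \ref{mimic}. Theorem \ref{lower} is proved in Appendix \ref{a1}.

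\paragraph{\bf Basic assumptions.} Graphs are finite and undirected, and may have parallel edges. Maxcut instances have at least one edge and no loops; auxiliary graphs may have loops. We write $n=|V|$ and $m=|E|$. The empty set counts as a cut. An edge set $z$ is identified with its indicator vector in $\Q^E$, so its weight is $w\cdot z$, and we write $x^z=\prod_{e\in z}x_e$. The cycle space is taken over $\Z_2$, whereas the subspaces called $L$ are taken over $\Q$.

\section{Our method on four terminals}\label{s2}
This section is an illustration, and only its definition is used later.

\begin{definition}
Suppose $D$ is a graph and $Y$ is a set of its vertices. A $Y$-join is an edge set whose vertices of odd degree are exactly those of $Y$. A loop contributes two to the degree.
\end{definition}

The subproblems in \cite{FSW1} ask for minimum $Y$-joins in one graph, for varying $Y$. Suppose $D$ is connected and $Y$ ranges over the eight even subsets of four vertices $1,2,3,4$. Suppose also that different edge sets have different costs, and let $z_Y$ be the cheapest $Y$-join. Lemma \ref{pf} below gives polynomials $Z_Y=\sum\pm x^z$, summed over all $Y$-joins $z$, such that
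\[
Z_\emptyset Z_{1234}-Z_{12}Z_{34}+Z_{13}Z_{24}-Z_{14}Z_{23}=0.
\]
Each of the four products has a unique cheapest monomial. The cheapest of these four monomials has to cancel, so two of the vectors
\[
z_\emptyset+z_{1234},\qquad z_{12}+z_{34},\qquad z_{13}+z_{24},\qquad z_{14}+z_{23}
\]
are equal. Hence the eight optimal joins are linearly dependent.

With $k$ terminals there are $2^{k-1}$ optimal joins, and we cannot afford to list them or the relations among them. We will find a space that contains them all by differentiating the identities.

\section{Logarithmic gradient and limit subspace}\label{s3}

\begin{definition}
Suppose $F\in\Q[x_1,\dots,x_m]$ and $c\in\Z^m$. Let $t$ be a new variable, and define
\[
F^c=F(t^{c_1},\dots,t^{c_m}),\qquad 
\nabla^cF=\Big(\big(x_e\,\partial F/\partial x_e\big)^c\Big)_{e=1}^m\in\Q(t)^m .
\]
We call $\alpha$ the $c$-leading exponent of $F$ if $x^\alpha$ occurs in $F$, and $c\cdot\beta>c\cdot\alpha$ for every other monomial $x^\beta$ that occurs in $F$.
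\end{definition}

A $c$-leading exponent need not exist. When it exists, $F^c\neq0$.

\begin{definition}
Suppose $J$ is a matrix over $\Q(t)$ with $m$ columns. Its limit subspace $L(J)\subseteq\Q^m$ consists of the values $v(0)$, where $v$ ranges over the vectors in the row space of $J$ over $\Q(t)$ that have no pole at $t=0$.
\end{definition}

\begin{lemma}\label{limit}
Suppose the entries of $J$ lie in $\Z[t,t^{-1}]$. Then $L(J)$ is a subspace whose dimension is the rank of $J$. A basis can be computed in time polynomial in the dimensions of $J$, the bit length of its coefficients, and the largest absolute value of an exponent in $J$.
\end{lemma}
\begin{proof}
Multiply $J$ by a power of $t$ so that its entries are polynomials, of degree at most $\Delta$ say. Keep a maximal independent set of rows, and let $\rho$ be their number. The case $\rho=0$ is trivial.

Choose a set $P$ of $\rho$ columns with $\det J_P\neq0$, and let $N=J_P^{-1}J$. By Cramer's rule, every non-zero entry of $N$ equals $\pm\det J_{P'}/\det J_P$, where $P'$ differs from $P$ by at most one exchange. If such an entry has a pole at $0$, replace $P$ by $P'$. This lowers the order of vanishing of $\det J_P$ at $0$, which is an integer between $0$ and $\rho\Delta$. So after at most $\rho\Delta$ exchanges, $N$ has no pole at $0$.

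The rows of $N$ lie in the row space of $J$, and $N_P$ is the identity. Hence every $v$ in the row space equals $v_PN$. If $v$ has no pole at $0$, then $v(0)=v_P(0)N(0)$. Therefore $L(J)$ is the row space of $N(0)$, which has dimension $\rho$. The ranks and determinants used here can be computed in polynomial time by evaluation and interpolation.
\end{proof}

\begin{lemma}\label{chain}
Suppose $f_1,\dots,f_d\in\Z[x_1,\dots,x_m]$ and $c\in\Z^m$. Let $J$ have the rows $\nabla^cf_1,\dots,\nabla^cf_d$, and write $f=(f_1,\dots,f_d)$. Suppose $F,\Phi,\Psi$ are polynomials over $\Q$ with
\[
\Psi(f)\,F=\Phi(f),\qquad \Psi(f)^c\neq0 .
\]
If $F$ has a $c$-leading exponent $\alpha$, then $\alpha\in L(J)$.
\end{lemma}
\begin{proof}
Apply $x_e\,\partial/\partial x_e$ to the identity for each $e$, and then substitute the powers of $t$. This gives
\[
\Psi(f)^c\,\nabla^cF=\sum_{i=1}^d\big((\partial_i\Phi)(f)-F\,(\partial_i\Psi)(f)\big)^c\;\nabla^cf_i .
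\]
So $\nabla^cF$ lies in the row space of $J$. Write $F=\sum_\beta a_\beta x^\beta$. Then
\[
t^{-c\cdot\alpha}\,\nabla^cF=\sum_\beta a_\beta\,t^{c\cdot(\beta-\alpha)}\,\beta .
\]
This vector has no pole at $0$, and its value there is $a_\alpha\alpha$ with $a_\alpha\neq0$.
\end{proof}

The space $L(J)$ depends on neither $\Phi$ nor $\Psi$. It therefore serves exponentially many polynomials $F$ at once.

\section{Converting a Eulerian-spanning set to a subspace}\label{s4}
We first construct the generating polynomials of joins, following Kasteleyn's treatment of the Ising model \cite{Kas}. We do not need to control their signs, so planarity plays no role.

For a skew-symmetric matrix $A$, let $A[S]$ be its principal submatrix on $S$, and let $\Pf A[\emptyset]=1$. We use two standard identities; see \cite{Ste,Knu}.\par
(P1) If $X$ and $B$ are skew-symmetric of the same even order, then $\Pf(X+B)=\sum_S\pm\Pf X[S]\,\Pf B[\overline S]$. Here $S$ ranges over the index sets of even size, $\overline S$ is the complement, and the sign depends only on $S$.\par
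(P2) Suppose $A[I]$ is an invertible leading block of $A$, with Schur complement $A'$. Then $\Pf A[I\cup S]=\Pf A[I]\,\Pf A'[S]$ for every set $S$ of even size disjoint from $I$.

\begin{lemma}\label{pf}
Suppose $D$ is a graph and $K$ is an ordered set of its vertices. There are polynomials $Z_Y$, one for each $Y\subseteq K$ of even size, such that:\par
(1) $Z_Y=\sum_z\pm x^z$, where $z$ ranges over the $Y$-joins of $D$.\par
(2) If $Y\neq\emptyset$, then $Z_\emptyset^{|Y|/2-1}Z_Y$ is the Pfaffian of the skew-symmetric matrix on $Y$ whose entry at $u<v$ is $Z_{\{u,v\}}$.\par
(3) Each $Z_Y$ is the Pfaffian of a matrix that can be written down in polynomial time, and whose entries have degree at most one in $x$.
\end{lemma}
\begin{proof}
Let $I$ consist of the two half-edges of every edge, and one further index for every vertex of odd degree in $D$. Each index is owned by the corresponding vertex, and each vertex owns an even number of indices of $I$. For $u\in K$ create one more index $\hat u$ owned by $u$. Order the indices with $I$ first, followed by the $\hat u$ in the order of $K$.

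Define skew-symmetric matrices $X$ and $B$ as follows. For $i<j$, let $X_{ij}=x_e$ if $i,j$ are the halves of the edge $e$, and let $B_{ij}=1$ if $i,j$ have the same owner. All other entries above the diagonal are zero. Put $A=X+B$ and
\[
Z_Y=\Pf A[I\cup\{\hat u:u\in Y\}].
\]
This gives (3).

Expand $Z_Y$ by (P1). The factor $\Pf X[S]$ is $\pm x^z$ if $S$ is the set of halves of an edge set $z$, and is zero otherwise. For such an $S$, the matrix $B[\overline S]$ is block diagonal after reordering, with one block per vertex. Every block has ones above its diagonal. A block of odd order is singular. A block of even order has Pfaffian $1$, by induction and expansion along its first row. The order of the block of $u$ has the parity of $\deg_z(u)$ if $u\notin Y$, and the opposite parity if $u\in Y$. So the coefficient of $x^z$ is $\pm1$ if $z$ is a $Y$-join, and zero otherwise. This proves (1).

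The empty set is an $\emptyset$-join, so $Z_\emptyset\neq0$, and $A[I]$ is invertible over $\Q(x)$. By (P2) with $|S|=2$, the Schur complement has the entry $Z_{\{u,v\}}/Z_\emptyset$ at $\hat u<\hat v$. Applying (P2) with $S=\{\hat u:u\in Y\}$ gives (2).
\end{proof}

\begin{definition}[\cite{FSW1}]
A Eulerian-spanning set of $G$ is a finite multiset $\mc C$ of edge sets that lie in the cycle space of $G$ and span it over $\Z_2$.
\end{definition}

The cuts form the orthogonal complement of the cycle space over $\Z_2$. Hence $z\subseteq E$ is a cut if and only if $|z\cap C|$ is even for every $C\in\mc C$. In the language of \cite{FSW1}, the cuts are the edge sets with empty coboundary.

The algorithm of \cite{FSW1} requires that few edges appear in three or more elements. We also require that these edges meet few elements, and we allow some elements to be set aside.

\begin{definition}
An $(r,q)$-frame of $G$ consists of a Eulerian-spanning set $\mc C$, a partition of $\mc C$ into $\mc C_0$ and $\mc C_1$, and an edge set $H$, such that:\par
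(i) $|\mc C_0|\leq r$ and $|H|\leq q$;\par
(ii) every edge outside $H$ lies in at most two elements of $\mc C_1$;\par
(iii) at most $q$ elements of $\mc C_1$ meet $H$.\par
\noindent We write $d(r,q)=q+2^r\big(\binom{q+1}{2}+1\big)$.
\end{definition}

\begin{definition}
The graph $D$ of a frame has vertex set $\mc C_1\cup\{*\}$ and edge set $E\rs H$. An edge that lies in two elements of $\mc C_1$ joins them. An edge that lies in one element joins it to $*$. An edge that lies in none is a loop at $*$.

Suppose $c\in\Z^E$ is a cost vector. We call $c$ regular if $D$ has a unique $\emptyset$-join of minimum cost. A cut $z$ of $G$ is $c$-isolated if it is the unique cut of minimum cost among the cuts $z'$ with $z'\cap H=z\cap H$.
\end{definition}

\begin{theorem}\label{space}
Suppose we are given $G$, an $(r,q)$-frame of $G$, and $c\in\Z^E$. In time polynomial in the input size, $2^r$ and $\max_e|c_e|$, we can compute a basis of a subspace
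\[
L=\Q^H\times L_0\subseteq\Q^E,\qquad \dim L\leq d(r,q).
\]
If $c$ is regular, then $L$ contains every $c$-isolated cut.
\end{theorem}
\begin{proof}
Let $K$ consist of $*$ and the elements of $\mc C_1$ that meet $H$, so $|K|\leq q+1$. Apply Lemma \ref{pf} to $D$ and $K$. The variables are indexed by $E\rs H$, and we restrict $c$ accordingly. For $\mc A\subseteq\mc C_0$ and $z\subseteq E$, let
\[
\chi_{\mc A}(z)=\prod_{C\in\mc A}(-1)^{|z\cap C|}.
\]
Let $Z_{Y,\mc A}$ be obtained from $Z_Y$ by replacing every $x_e$ with $\chi_{\mc A}(\{e\})x_e$. Let $f$ be the list of all $Z_{Y,\mc A}$ with $|Y|\in\{0,2\}$. It has at most $2^r(\binom{q+1}{2}+1)$ entries. Let $J$ have the rows $\nabla^cf_i$, and put $L_0=L(J)$. Lemma \ref{limit} gives the bound on the dimension.

Now suppose $c$ is regular, and fix $\eta\subseteq H$. Let $Y$ consist of the elements of $\mc C_1$ that meet $\eta$ in an odd number of edges, together with $*$ if their number is odd. Then $Y\subseteq K$ and $|Y|$ is even. For $z\subseteq E\rs H$, the degree in $z$ of a vertex $C\in\mc C_1$ is $|z\cap C|$, and the parity of the degree of $*$ is determined by the other degrees. So $\eta\cup z$ meets every element of $\mc C_1$ evenly if and only if $z$ is a $Y$-join.

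The average of $\chi_{\mc A}(\eta\cup z)$ over all $\mc A$ is $1$ if $\eta\cup z$ meets every element of $\mc C_0$ evenly, and is $0$ otherwise. Hence
\[
F_\eta:=2^{-|\mc C_0|}\sum_{\mc A\subseteq\mc C_0}\chi_{\mc A}(\eta)\,Z_{Y,\mc A}
=\sum_{\substack{z\subseteq E\rs H\\ \eta\cup z\text{ is a cut}}}\pm x^z .
\]
If $\eta\cup z$ is a $c$-isolated cut, then $z$ is the $c$-leading exponent of $F_\eta$.

By Lemma \ref{pf}(2), $F_\eta$ is a polynomial in $f$ divided by a product of powers of the $Z_{\emptyset,\mc A}$. Since $c$ is regular, each $Z_{\emptyset,\mc A}$ has a $c$-leading exponent, so $(Z_{\emptyset,\mc A})^c\neq0$. Lemma \ref{chain} now gives $z\in L_0$, and therefore $\eta\cup z\in L$.

It remains to bound the running time. Each $f_i$ is multilinear, so
\[
x_e\,\partial f_i/\partial x_e=f_i-f_i|_{x_e=0}.
\]
Thus every entry of $J$ is a difference of two explicit Pfaffians. It is a Laurent polynomial whose exponents are bounded in absolute value by $m\max_e|c_e|$, and whose coefficients are bounded in absolute value by $2^m$. We compute it by evaluation and interpolation, and then apply Lemma \ref{limit}. The polynomials $F_\eta$ are never computed.
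\end{proof}

We break ties with the Isolation Lemma.

\begin{lemma}[\cite{MVV}]\label{iso}
Suppose $\mc F$ is a non-empty family of subsets of an $m$-element set, and the elements receive independent uniform costs from $\{1,\dots,N\}$. Then $\mc F$ has a unique member of minimum cost with probability at least $1-m/N$.
\end{lemma}

\begin{corollary}\label{rand}
Suppose we are given $G$, an $(r,q)$-frame, integer weights $w$ of absolute value at most $W$, and $0<\varepsilon<1$. A randomized algorithm, running in time polynomial in the input size, $2^r$, $W$ and $1/\varepsilon$, computes a subspace of dimension at most $d(r,q)$. With probability at least $1-\varepsilon$, this subspace contains a maximum cut.
\end{corollary}
\begin{proof}
Let $N=\lceil2m/\varepsilon\rceil$. Choose each $\xi_e$ independently and uniformly from $\{1,\dots,N\}$, and apply Theorem \ref{space} with
\[
c_e=-(mN+1)w_e+\xi_e .
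\]
In any family of edge sets, the members of minimum $c$-cost are those of minimum $\xi$-cost among the members of maximum weight. By Lemma \ref{iso}, a fixed non-empty family has a unique such member with probability at least $1-\varepsilon/2$.

Fix a maximum cut $z^*$. We apply this to the $\emptyset$-joins of $D$, and to the cuts $z$ with $z\cap H=z^*\cap H$. With probability at least $1-\varepsilon$, the vector $c$ is regular and some maximum cut is $c$-isolated.
\end{proof}

\section{Converting a subspace to a small graph}\label{s5}
Suppose $L\subseteq\Q^E$ has dimension $d\geq1$. Choose a set $P$ of $d$ edges such that the projection $L\to\Q^P$ is bijective. We call $P$ a \emph{pivot set}. The vector of $L$ that projects to $y$ is $z(y)=(\ell_e(y))_{e\in E}$, where the $\ell_e$ are rational linear forms and $\ell_e(y)=y_e$ for $e\in P$.

There are now only $d$ variables, but the statement that $z(y)$ is a cut still consists of $m+|\mc C|$ conditions. We replace them by $d$ integrality conditions and one quadratic equation. Replacing constraints by a basis is a familiar step in sparsification; see \cite{JP}.

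\begin{lemma}\label{quad}
Suppose $L$ and $P$ are as above, $w\in\R^E$ and $\Omega\geq0$. There is a polynomial $Q(y,s)$ of degree at most two, with zero constant term, in the variables $y\in\{0,1\}^P$ and $s\in\{0,1\}^{d\lceil\log_2d\rceil}$, such that for every $y\in\{0,1\}^P$:\par
(1) if $z(y)$ is a cut, then $\max_sQ(y,s)=w\cdot z(y)$;\par
(2) otherwise, $\max_sQ(y,s)<-\Omega$.\par
\noindent If $w$ and $\Omega$ are rational, $Q$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Take any Eulerian-spanning set $\mc C$, for instance a basis of the cycle space. Let $\Lambda$ be the additive group generated by the linear forms
\[
\ell_e\quad(e\in E),\qquad\qquad \tfrac12\sum_{e\in C}\ell_e\quad(C\in\mc C).
\]
It is a lattice of rank $d$, and a basis can be found in polynomial time from the Hermite normal form \cite{KB}. Replace every coefficient of every basis form by its fractional part, and call the resulting forms $\mu_1,\dots,\mu_d$. For $y\in\{0,1\}^P$, all forms in $\Lambda$ take integer values at $y$ if and only if all $\mu_i(y)$ are integers. Moreover, $0\leq\mu_i(y)<d$.

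Split $s$ into $d$ blocks of $\lceil\log_2d\rceil$ bits, and let $\sigma_i(s)$ be the number written in binary by the $i$th block. Define
\[
Q_1(y,s)=\sum_{i=1}^d\big(\mu_i(y)-\sigma_i(s)\big)^2,\qquad 
Q_2(y)=\sum_{e\in E}\ell_e(y)\big(\ell_e(y)-1\big).
\]
Let $\Delta$ be a common denominator of the coefficients of the $\mu_i$. Let $\|\cdot\|$ denote the sum of the absolute values of the coefficients of a polynomial. Put
\begin{align*}
&Q_0=\sum_{e\in E}w_e\ell_e,\qquad M_2=\Omega+1+\|Q_0\|,\qquad M_1=\Delta^2\big(\Omega+1+\|Q_0-M_2Q_2\|\big),\\
&Q=Q_0-M_2Q_2-M_1Q_1 .
\end{align*}
We distinguish three cases for a $0/1$ point $(y,s)$.\par
(i) $Q_1\neq0$. Then $Q_1\geq\Delta^{-2}$, so $Q\leq-\Omega-1$.\par
(ii) $Q_1=0$ and $Q_2\neq0$. All $\ell_e(y)$ are integers, so every term of $Q_2$ is a non-negative integer. Hence $Q_2\geq1$ and $Q\leq-\Omega-1$.\par
(iii) $Q_1=Q_2=0$. As in (ii), the terms of $Q_2$ are non-negative, so they all vanish and $z(y)\in\{0,1\}^E$. The second family of generators of $\Lambda$ shows that $z(y)$ meets every $C\in\mc C$ evenly. So $z(y)$ is a cut.

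If $z(y)$ is not a cut, only (i) and (ii) can occur, which proves (2). If $z(y)$ is a cut, then $Q_2(y)=0$ and every generator of $\Lambda$ is an integer at $y$. So every $\mu_i(y)$ lies in $\{0,\dots,d-1\}$, and some $s$ gives $Q_1=0$. Since $Q_1\geq0$, this proves (1).
\end{proof}

The next lemma is the usual equivalence between quadratic binary optimization and maxcut.

\begin{lemma}\label{cutform}
Suppose $Q(u_1,\dots,u_p)$ has degree at most two and zero constant term. We can weight the complete graph on $o,v_1,\dots,v_p$ so that every cut has weight $Q(u)$, where $u_i=1$ if the cut separates $v_i$ from $o$, and $u_i=0$ otherwise.
\end{lemma}
\begin{proof}
For a cut $z$ we have $u_i=u_i^2=z_{ov_i}$ and $2u_iu_j=z_{ov_i}+z_{ov_j}-z_{v_iv_j}$.
\end{proof}

As in \cite{EKMR}, we shorten the weights with a theorem of Frank and Tardos.

\begin{theorem}[\cite{FT}]\label{ft}
Given $a\in\Q^p$ and a positive integer $N$, one can compute in polynomial time a vector $\bar a\in\Z^p$ with $\|\bar a\|_\infty\leq2^{4p^3}N^{p(p+2)}$, such that $a\cdot b$ and $\bar a\cdot b$ have the same sign for all $b\in\Z^p$ with $\|b\|_1\leq N-1$.
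\end{theorem}

\begin{theorem}\label{kernel}
Suppose we are given the input of Corollary \ref{rand} and an integer $\theta$. Let $d=d(r,q)$. Within a time bound of the same form, we can compute a graph $G'$ with at most $1+d+d\lceil\log_2d\rceil$ vertices, together with integer weights $w'$ and an integer $\theta'$ of $d^{O(1)}$ bits, satisfying (1) and (2) of Theorem \ref{main}.
\end{theorem}
\begin{proof}
Compute $L$ by Corollary \ref{rand}. If $L=\{0\}$, replace it by any line. Apply Lemma \ref{quad} with $\Omega=0$, and then Lemma \ref{cutform}. This gives a graph $G'$ of the stated order with rational weights $w''$.

The empty cut lies in $L$ and has weight $0$. So $\MC(G',w'')$ is the maximum weight of a cut of $G$ lying in $L$, and every maximum cut of $G'$ gives a point $(y,s)$ for which $z(y)$ attains this maximum. Hence $\MC(G',w'')\leq\MC(G,w)$, with equality whenever $L$ contains a maximum cut.

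Finally, apply Theorem \ref{ft} to the vector $(w'',\theta)$, of length $p$ say, with $N=p+1$. Let $(w',\theta')$ be the result. Comparing two cuts, or comparing a cut with the threshold, means taking the sign of an inner product with a vector in $\{-1,0,1\}^p$. So all these comparisons are preserved, and the new numbers have $O(p^3)=d^{O(1)}$ bits.
\end{proof}

\begin{remark}
The proof uses only the fact that the cuts are the solutions of a homogeneous system over $\Z_2$ whose equations are the elements of $\mc C$. It therefore applies to the weighted set symmetric difference problem (WSSD) of \cite{FSW1}. Find one feasible solution by Gaussian elimination, and describe the others by their symmetric difference with it. This makes the system homogeneous and changes the signs of some weights. Let $H$ consist of the sets with at least three elements. For polynomially bounded integer weights, we obtain a randomized polynomial kernel for WSSD in the total size of these sets.
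\end{remark}

\section{Application to graphs drawn with $k$ crossings}\label{s6}
In a drawing, exactly two arcs meet at each crossing. Replacing the crossings by vertices of degree four gives an embedded graph. We assume that the drawing is given by a combinatorial embedding of this graph, so that each component is cellularly embedded in its own surface. The Euler genus of the drawing is the sum of the Euler genera of these surfaces. A drawing in the plane has Euler genus $0$.

\begin{lemma}\label{frame}
Suppose $(G,w)$ is given with a drawing of Euler genus $g$ that has $k$ crossings. In polynomial time we can construct a weighted graph $(G^+,w^+)$ and a $(g,5k)$-frame of $G^+$, such that $V(G)\subseteq V(G^+)$, $\max|w^+|=\max|w|$ and $\MC(G^+,w^+)=\MC(G,w)$. The weights $w^+$ are integers if the weights $w$ are. Every optimal bipartition of $G^+$ restricts to an optimal bipartition of $G$.
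\end{lemma}
\begin{proof}
Draw a small circle around each crossing, and subdivide the four arms at the points $a_1,a_2,a_3,a_4$ where they meet it, in cyclic order. The crossing edges are now $a_1a_3$ and $a_2a_4$. Add the cycle $a_1a_2a_3a_4$ along the circle, with weights zero. Each edge $e$ of $G$ has become a path. Give one edge of this path the weight $w_e$, and the others the weight $-|w_e|$. This defines $(G^+,w^+)$.

Fix the sides of the two ends of $e$. If they agree, the cut can contain any even subset of the path, and the best weight is $0$. If they differ, it can contain any odd subset, and the best weight is $w_e$. The paths have disjoint interiors, so the claims about cuts follow.

Let $G_0$ be obtained from $G^+$ by deleting $a_2a_4$ at every crossing. Its components are cellularly embedded in the given surfaces. Consider a component with $n'$ vertices, $m'$ edges and $f'$ faces. Its cycle space has dimension $m'-n'+1$. Its face boundaries, taken modulo $2$, span a subspace of dimension $f'-1$. By Euler's formula, the difference is the Euler genus of its surface. So we can find a set $\mc C_0$ of $g$ cycles that, together with the face boundaries, spans the cycle space of $G_0$.

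Let $\mc C_1$ consist of the face boundaries and the $k$ triangles $a_1a_2a_4$. Adding suitable triangles to an element of the cycle space of $G^+$ removes all its edges $a_2a_4$. Hence $\mc C_0\cup\mc C_1$ is a Eulerian-spanning set of $G^+$.

Let $H$ consist of the $2k$ edges $a_1a_2$ and $a_1a_4$. An edge $a_2a_4$ lies in exactly one element of $\mc C_1$. Every other edge outside $H$ lies in at most two face boundaries and in none of the added triangles. The set $H$ meets at most $4k$ face boundaries and $k$ added triangles. So we have a $(g,5k)$-frame.
\end{proof}

\begin{theorem}\label{surface}
Suppose that in Theorem \ref{main} the given drawing has Euler genus $g$. Then the same conclusions hold with $O(2^gk^2(g+\log k))$ vertices and numbers of $(2^gk)^{O(1)}$ bits. The running time is polynomial in the input size, $2^g$, $W$ and $1/\varepsilon$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{frame} and Theorem \ref{kernel}, and note that $d(g,5k)=O(2^gk^2)$.
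\end{proof}

Theorem \ref{main} is the case $g=0$.

\begin{corollary}\label{approx}
Suppose $G$ is given with a drawing in the plane that has at most $k\geq2$ crossings, with non-negative rational weights written in binary, and with $0<\varepsilon<1$. A randomized algorithm, running in time polynomial in the input size and $1/\varepsilon$, computes a weighted graph $G'$ with $O(k^2\log k)$ vertices and total size $k^{O(1)}$. With probability at least $1-\varepsilon$, every maximum cut of $G'$ can be converted, within the same time bound, to a cut of $G$ of weight at least $(1-\varepsilon)\MC(G,w)$.
\end{corollary}
\begin{proof}
Let $w_{\max}$ be the largest weight, which we may assume to be positive. Put $\lambda=\varepsilon w_{\max}/m$, and apply Theorem \ref{main} to the weights $\lfloor w_e/\lambda\rfloor\leq m/\varepsilon$. A maximum cut for these weights has $w$-weight at least $\MC(G,w)-m\lambda$. Since the weights are non-negative, $\MC(G,w)\geq w_{\max}$, and the claim follows.
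\end{proof}

\begin{remark}
Suppose we are given edges whose contraction makes a simple graph $G$ planar, and their endpoints have total degree $\Delta$. Expand each contracted vertex inside a small disc, using straight segments in general position. This gives a drawing with at most $\binom\Delta2$ crossings. So for polynomially bounded integer weights, Theorem \ref{main} gives a randomized polynomial kernel on $k$-contraction apex graphs of bounded degree with a given contraction set. Large degrees are therefore essential in Theorem \ref{lower}(a).
\end{remark}

\section{Application to planar graphs with terminals on one face}\label{s7}

\begin{proof}[Proof of Theorem \ref{mimic}]
Let the terminals be $u_1,\dots,u_k$. Place a new vertex $o$ in their common face, and add the edges $H=\{ou_1,\dots,ou_k\}$ with weight zero. Let $G^+$ be the resulting plane graph. Its face boundaries, together with $H$, form a $(0,2k)$-frame.

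Choose an integer vector $c$ such that different edge sets have different costs, and such that $w\cdot z>w\cdot z'$ implies $c\cdot z<c\cdot z'$. To obtain one, take a rational point close to $-w$ that avoids finitely many hyperplanes, and clear denominators. The vector $c$ is regular.

For every $\eta\subseteq H$ there are cuts $z$ of $G^+$ with $z\cap H=\eta$. The cheapest of them, $z_\eta$, is $c$-isolated and has maximum weight among them. By Theorem \ref{space}, all the $z_\eta$ lie in a subspace $L=\Q^H\times L_0$ of dimension $O(k^2)$. We can choose a pivot set $P\supseteq H$. Apply Lemma \ref{quad} with $\Omega=\sum_e|w_e|$. Since $w\cdot z_\eta\geq-\Omega$, we get
\[
\max\{Q(y,s):y_H=\eta\}=w\cdot z_\eta\qquad\text{for every }\eta\subseteq H .
\]
Let $G'$ be the graph of Lemma \ref{cutform}, and identify the vertex of the variable $y_{ou_i}$ with $u_i$. It has $O(k^2\log k)$ vertices.

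In both $G^+$ and $G'$, fixing $\eta$ means fixing which terminals are separated from $o$. So the two graphs have the same maximum for each bipartition of $\{o,u_1,\dots,u_k\}$. In $G^+$ the side of $o$ does not affect the weight. Maximizing over the side of $o$ proves the theorem.
\end{proof}

\section{Conclusion and discussion}
For a graph drawn with $k$ crossings, once ties are broken, the optimal cuts for the exponentially many choices at the crossings lie in a subspace of dimension $O(k^2)$. For polynomially bounded integer weights, this led to a randomized polynomial kernel. Contracted edges, deleted edges and handles admit no such kernel unless $\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}$. Thus crossings and contractions, which cost the same factor $2^k$ in \cite{FSW1}, behave differently under preprocessing.

Several questions remain. First, we do not obtain an exact polynomial kernel for weights written in binary. The subspace exists for them too, but our computation of it is only pseudo-polynomial. Second, the algorithm needs the drawing, and it uses randomness to break ties. Third, the kernel does not improve the factor $2^k$ in the running time of the known algorithms. Finally, we do not know whether $o(k^2)$ vertices suffice in Theorems \ref{main} and \ref{mimic}.

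\appendix

\section{Kernelization lower bounds}\label{a1}
We prove Theorem \ref{lower}. Every clause of a 3-CNF formula is assumed to have three distinct variables. We use the following theorem, due to Fortnow and Santhanam \cite{FS} for deterministic algorithms and to Drucker \cite{Dru} for randomized ones.

\begin{theorem}[\cite{FS,Dru}]\label{or}
Suppose there are a language $\mc L$ and a randomized polynomial-time algorithm with the following property. Given 3-CNF formulas $\varphi_1,\dots,\varphi_\tau$ on $N$ variables, it outputs a string of length $(N+\log\tau)^{O(1)}$. With probability at least $2/3$, this string lies in $\mc L$ if and only if some $\varphi_i$ is satisfiable. Then $\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}$.
\end{theorem}

It therefore suffices to construct, in polynomial time, an unweighted maxcut instance with $k=(N+\log\tau)^{O(1)}$ whose answer is positive exactly when some $\varphi_i$ is satisfiable.

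We view a bipartition as a $0/1$ colouring in which a fixed vertex $b$ has colour $0$. We use the same letter for a vertex and for its colour. Let $\sep uv$ be $1$ if $u$ and $v$ have different colours, and $0$ otherwise.

\begin{definition}
A penalty is a function $\Pi=\gamma_0+\sum_j\gamma_j\sep{u_j}{v_j}$ with integer coefficients that is non-negative on all colourings. The pairs $u_jv_j$ are its edges.
\end{definition}

A sum of penalties vanishes exactly when each of them does.

\begin{lemma}\label{unweight}
Suppose $\Pi$ is a penalty. Join $u_j$ and $v_j$ by $|\gamma_j|$ new internally disjoint paths, of length two if $\gamma_j>0$ and of length three if $\gamma_j<0$. The resulting unweighted graph has a cut of size at least $\gamma_0+2\sum_j|\gamma_j|$ if and only if $\Pi$ vanishes on some colouring.
\end{lemma}
\begin{proof}
Fix the colours of the ends $u,v$ of a path. The largest possible number of cut edges is $2-\sep uv$ for length two, and $2+\sep uv$ for length three. So the maximum cut has size $\gamma_0+2\sum_j|\gamma_j|-\min\Pi$.
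\end{proof}

We need the standard quadratic penalty for a disjunction, a form of Rosenberg's penalty \cite{Ros}:
\begin{align*}
\mathrm{OR}(u,v;y)&=2\big((1-y)(u+v+uv)+y(1-u)(1-v)\big)\\
&=2(u+v+y+uv-2uy-2vy).
\end{align*}
It is non-negative, and vanishes if and only if $y=u\vee v$. Since $u=\sep ub$ and $2uv=\sep ub+\sep vb-\sep uv$, it is a penalty with bounded coefficients whose edges lie inside $\{u,v,y,b\}$. The same is true if $u$ or $v$ is replaced by its negation.

\begin{proof}[Proof of Theorem \ref{lower}(a)]
The construction attaches one long gadget per clause to a small set of variable vertices, as is done in \cite{LMS}.

By repeating formulas, assume $\tau=2^h$. Introduce $h$ variables that encode an index in $\{1,\dots,\tau\}$. Extend each clause of $\varphi_i$ by the $h$ literals whose disjunction says that the index is not $i$. The conjunction $\psi$ of all extended clauses has $N+h$ variables, and it is satisfiable if and only if some $\varphi_i$ is.

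Create one vertex for each variable. For each clause $\lambda_1\vee\dots\vee\lambda_p$ of $\psi$, create new vertices $y_0,\dots,y_p$ and the penalty
\[
y_0+(1-y_p)+\sum_{j=1}^p\mathrm{OR}(y_{j-1},\lambda_j;y_j).
\]
For fixed values of the variables, it can be made zero if and only if the clause is true. Apply Lemma \ref{unweight} to the sum of these penalties. Then add, for every variable vertex $x$, a triangle on $x$, $b$ and a new vertex. Whatever the colours of $x$ and $b$ are, the best contribution of this triangle is $2$. We raise the threshold accordingly.

Contract the $k=N+h$ edges $xb$. This merges $b$ and all variable vertices into one vertex. The result arises from a disjoint union of paths and one additional vertex joined to them, by adding loops and parallel edges and then subdividing edges. So it is planar.
\end{proof}

For (b), we let the boundary between the two colours run through a planar graph along one of $\tau$ lanes. The main point is that the lanes can be permuted without any crossing in the graph.

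\begin{lemma}\label{lanes}
Given $\varphi_1,\dots,\varphi_\tau$, we can construct in polynomial time a penalty $\Pi_1$ with bounded coefficients $\gamma_j$, $j\geq1$, whose edges form a planar graph. It has a vertex $u_C$ for every possible 3-clause $C$ on the $N$ variables. A colouring of these vertices extends to a colouring with $\Pi_1=0$ if and only if there is an $i$ such that $u_C=1$ for all clauses $C$ of $\varphi_i$.
\end{lemma}
\begin{proof}
Start with a path $v_0v_1\cdots v_{2\tau}$, where $v_0=a$ and $v_{2\tau}=b$, and with the edge $ab$. We call the path the \emph{front}. A \emph{step at $p$}, for $0<p<2\tau$, adds a vertex $v_p'$ in the outer face, joins it to $v_{p-1},v_p,v_{p+1}$, and replaces $v_p$ by $v_p'$ in the front. The graph remains plane, and its outer face remains bounded by the front and $ab$. All penalties below use only edges of this graph, possibly several times.

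Add the penalty $1-\sep ab$. For every front that occurs, add
\[
\sum_{p=1}^{2\tau}\sep{v_{p-1}}{v_p}-\sep ab ,
\]
which is non-negative by the triangle inequality. These penalties vanish if and only if every front is coloured $1\cdots10\cdots0$, with $a=1$ and $b=0$. The \emph{position} of such a front is the index of its first $0$, which lies in $\{1,\dots,2\tau\}$.

A step at $p$ preserves a position outside $\{p,p+1\}$. A position in $\{p,p+1\}$ may become either $p$ or $p+1$. We call the step \emph{free} if we add no further penalty. We call it an \emph{exchange} if we add
\[
\sum_{u\in\{v_{p-1},v_{p+1}\}}\Big(\sep u{v_p}+\sep u{v_p'}-\sep{v_p}{v_p'}\Big).
\]
This is non-negative, and it vanishes if and only if $v_p\neq v_p'$ or all four vertices have the same colour. If the position is outside $\{p,p+1\}$, all four colours agree. Otherwise $v_{p-1}=1$ and $v_{p+1}=0$, so $v_p\neq v_p'$ is forced. Thus an exchange applies the transposition of $p$ and $p+1$ to the position. Any permutation of the positions is realized by $O(\tau^2)$ exchanges.

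For each possible clause $C$ in turn, do the following.\par
Step 1. Make free steps at $1,3,\dots,2\tau-1$.\par
Step 2. Apply the permutation that sends $2i-1$ to $i$ and $2i$ to $\tau+i$, for all $i$.\par
Step 3. Let $u_C$ be the vertex $v_\tau$ of the current front. For every $i$ such that $C$ is a clause of $\varphi_i$, add the penalty $\sep{v_{i-1}}{v_i}$ on the current front.\par
Step 4. Apply the inverse of the permutation in Step 2.

Let $\Pi_1$ be the sum of all the penalties. Suppose $\Pi_1=0$, and let the initial position lie in $\{2i-1,2i\}$. Then the position lies in this pair at the start of every round. In Step 3 it is either $i$, which gives $u_C=0$, or $\tau+i$, which gives $u_C=1$. The first possibility is excluded exactly when $C$ is a clause of $\varphi_i$.

Conversely, fix $i$ and values $u_C$ that equal $1$ on the clauses of $\varphi_i$. Start at position $2i$. In Step 1 of the round of $C$, move to $2i$ if $u_C=1$ and to $2i-1$ otherwise. This defines a colouring with $\Pi_1=0$.
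\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(b) and (c)]
Take $\Pi_1$ from Lemma \ref{lanes}. Add one vertex for each of the $N$ variables. For each possible clause $C=\lambda_1\vee\lambda_2\vee\lambda_3$, add a vertex $y_C$ and the penalty
\[
\mathrm{OR}(\lambda_1,\lambda_2;y_C)+\mathrm{OR}(y_C,\lambda_3;u_C).
\]
Let $\Pi_2$ be the sum of these penalties. The $y_C$ can be chosen to make $\Pi_2$ zero if and only if every $u_C$ is the truth value of $C$. Hence $\Pi_1+\Pi_2$ vanishes on some colouring if and only if some $\varphi_i$ is satisfiable.

Apply Lemma \ref{unweight}, keeping the terms of $\Pi_1$ and $\Pi_2$ separate. The paths that come from $\Pi_1$ form a planar graph. The paths that come from $\Pi_2$ have $k=O(N^3)$ edges in total, and deleting these edges leaves a planar graph. This proves (b). Adding one handle for each of these edges gives an embedding in an orientable surface of genus $k$, which proves (c).
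\end{proof}

\end{document}
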